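# Price Parity across Nests under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint assortment optimization and pricing under the nested logit model when a product must carry the same price in every nest that offers it. Each product has $b$ possible prices, its preference weights do not increase with its price, and each nest may have a cardinality or space constraint. For every fixed rational dissimilarity parameter $\gamma\in(0,1)$, we determine up to constant factors how well the problem can be approximated. If the unit cost of a product is the same in all nests, we give a randomized polynomial time algorithm with a performance guarantee of $O((\log b)^\gamma)$, and we show that a guarantee of a small enough multiple of $(\log b)^\gamma$ is NP-hard to obtain for large $b$. The constants depend only on $\gamma$. If unit costs may differ across nests, then every guarantee below $b^\gamma$ is NP-hard to obtain, and a randomized algorithm achieves $4b^\gamma$, or $8b^\gamma$ under space constraints. Both hardness results hold without any constraints on the assortments.

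---

Gallego and Topaloglu (2014) show that a linear program solves the joint assortment optimization and pricing problem under the nested logit model. Their products have finite lists of possible prices, with no parametric link between a price and its preference weight. Two of their motivating examples treat the nests as the stores or the sales channels of one firm. In such examples, the same product appears in several nests, and their model gives it a separate price in each.

Many firms do not use this freedom. Retail chains charge nearly uniform prices across their stores (DellaVigna and Gentzkow 2019), and multichannel retailers usually post the same price online and offline (Cavallo 2017). We ask what becomes of the problem under *price parity*, where each nest has its own assortment but each product has one price.

Under the multinomial logit model without assortment constraints, parity causes no difficulty, since the problem separates by product once a target revenue is fixed. Under the nested logit model without parity, the problem separates by nest. With parity, neither decomposition is available. Cheap products dilute the revenue of a nest, so each nest wants its products priced in a common range, and different nests prefer different ranges.

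**Main Contributions.** Let $b$ be the number of prices per product and $\gamma$ be the largest dissimilarity parameter. We assume throughout that preference weights do not increase with price.

We first consider products whose unit costs do not depend on the nest. For $\gamma<1$, we give a randomized algorithm with a performance guarantee of $O((\log b)^\gamma/(1-\gamma))$ under cardinality or space constraints. The optimum without parity is not a usable benchmark, since it can be almost $b$ times larger. We instead round a new linear program, using random numbers that are shared by all products together with independent choices by each product.

We then show that this order of growth is the right one. For fixed rational $\gamma\in(0,1)$ and large $b$, a guarantee of $(1-\gamma)(\log_2 b)^\gamma/28$ is NP-hard to obtain. Both logarithms come from a harmonic sum.

Finally, we let unit costs depend on the nest, as they do when channels have different fulfillment costs. This change is immaterial without parity. With parity, it moves the best possible guarantee to the order of $b^\gamma$. We achieve $4b^\gamma$ under cardinality constraints and $8b^\gamma$ under space constraints. For every rational $\gamma\in(0,1)$ and every list of $b\ge2$ prices, any guarantee below $b^\gamma$ is NP-hard to obtain.

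**Related Literature.** The closest work is Section 6 of Gallego and Topaloglu (2014). We use their linearization of the expected revenue and call their assortment algorithms as subroutines. Li and Huh (2011) and Gallego and Wang (2014) study nested logit pricing with parametric weights. Rayfield et al. (2015) add price bounds, and Davis et al. (2017) require prices to follow a quality order. Feldman and Topaloglu (2015) and Segev (2022) couple the nests through a single capacity constraint, whereas parity couples them once for every product.

Harsha et al. (2019) use integer programming for pricing across channels, and Pham and Mai (2026) give a global optimization method for constrained nested logit pricing. Zhu et al. (2026) show that pricing over finite lists is NP-hard under a mixture of logit models. We are not aware of earlier approximation thresholds for price parity under the nested logit model.

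Several of our tools have precedents. Rounding with shared randomness goes back to Kleinberg and Tardos (2002); see also Buchbinder et al. (2018). Treating separately the agents whose value comes from a few large items is common in work on Nash social welfare, such as Li and Vondrák (2021). Our first hardness result builds on a theorem of Chan (2016). The second composes label cover with a family of partitions, in the manner of Feige (1998).

**Organization.** Section 1 formulates the problem. Sections 2 and 3 develop the algorithm for common costs. Section 4 gives a construction that both hardness proofs use, and Section 5 proves hardness under common costs. Section 6 treats costs that depend on the nest. Section 7 concludes.

## 1 Problem Formulation

The nests are indexed by $M=\{1,\dots,m\}$, the products by $P$ and the price levels by $B=\{1,\dots,b\}$. Product $k$ has the possible prices $0<\rho_k^1<\dots<\rho_k^b$ and the unit cost $\kappa_{ik}\ge0$ in nest $i$. At level $l$, its revenue in nest $i$ is $r_{ik}^l=\rho_k^l-\kappa_{ik}$ and its preference weight is $\nu_{ik}^l$, where $\nu_{ik}^1\ge\dots\ge\nu_{ik}^b\ge0$. Costs are *common* if $\kappa_{ik}$ does not depend on $i$.

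We choose one price vector $\ell\in B^P$ and an assortment $S_i\subseteq P$ for each nest. With $0/0=0$, let
$$V_i(\ell,S)=\sum_{k\in S}\nu_{ik}^{\ell_k},\qquad R_i(\ell,S)=\frac{\sum_{k\in S}\nu_{ik}^{\ell_k}r_{ik}^{\ell_k}}{V_i(\ell,S)}.$$
Nest $i$ has the dissimilarity parameter $\gamma_i\in(0,1]$, and $\gamma=\max_i\gamma_i$. The no purchase weight is $v_0>0$.

The feasible assortments in nest $i$ are $\mathcal C_i=\{S:\sum_{k\in S}w_{ik}\le c_i\}$, where $c_i>0$ and $0\le w_{ik}\le c_i$. These are space constraints. Cardinality constraints have $w_{ik}=1$, and taking also $c_i=|P|$ removes the constraint. Our problem is
$$Z^*=\max_{\ell\in B^P}\Pi(\ell),\qquad \Pi(\ell)=\max_{S_i\in\mathcal C_i,\ i\in M}\ \frac{\sum_{i}V_i(\ell,S_i)^{\gamma_i}R_i(\ell,S_i)}{v_0+\sum_iV_i(\ell,S_i)^{\gamma_i}}.\tag{1}$$
We assume $Z^*>0$ and let $\ell^*$ be an optimal price vector. An algorithm has a performance guarantee of $\alpha$ if the objective value of its solution is at least $Z^*/\alpha$ in expectation. Our hardness results concern gap problems, so they exclude deterministic algorithms unless P = NP and randomized ones unless NP = RP.

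We use three known facts. First, for fixed $\ell$, the algorithms of Gallego and Topaloglu (2014) find assortments with revenue $\Pi(\ell)$ under cardinality constraints, and at least $\Pi(\ell)/2$ under space constraints. Thus, it suffices to find a good price vector.

Second, as in their Lemma 1, we can clear the denominator in (1). For $z\ge0$, let
$$F_i(\ell,z)=\max_{S\in\mathcal C_i}V_i(\ell,S)^{\gamma_i}\,(R_i(\ell,S)-z),\qquad F(\ell,z)=\sum_iF_i(\ell,z).$$
We have $\Pi(\ell)\ge z$ if and only if $F(\ell,z)\ge v_0z$, and likewise for strict inequalities. Since $F$ is nonincreasing in $z$,
$$F(\ell^*,Z^*)=\max_\ell F(\ell,Z^*)=v_0Z^*,\qquad \Pi(\ell)\ge\min\{z,\,F(\ell,z)/v_0\}.\tag{2}$$
The objective defining $F_i$ equals $V_i^{\gamma_i-1}\sum_{k\in S}\nu_{ik}^{\ell_k}(r_{ik}^{\ell_k}-z)$. So, it has a maximizer, possibly empty, in which every product has positive weight and revenue above $z$.

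Third, for any numbers $h_{ik}^l\ge0$, the greedy algorithm finds a solution with at least half of the optimal value for
$$\max_{\ell}\ \sum_{i\in M}\max_{k\in P}h_{ik}^{\ell_k}.\tag{3}$$
Indeed, (3) maximizes a monotone submodular function over a partition matroid (Fisher et al. 1978).

Throughout, $\theta$ is the integer power of two in $(Z^*/2,Z^*]$. Since $Z^*$ lies between the best expected revenue from a single product and the largest $r_{ik}^l$, there are polynomially many candidates for $\theta$. Our algorithms try all of them and keep the best solution. Irrational coefficients are needed only to a fixed relative accuracy, and we ignore their rounding.

## 2 Serving One Band of Revenues in Each Nest

In this section and the next, costs are common and $\gamma<1$. We show that little is lost when each nest offers only products whose revenues are within a factor of two.

We delete the price levels with nonpositive revenue, and any product left without a level, since they are never needed. For an integer $\tau$, *band* $\tau$ is the interval $[2^\tau,2^{\tau+1})$. Let $T_k$ be the set of bands that contain a revenue of product $k$, and let $d=\max_k|T_k|\le b$.

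We identify $\tau\in T_k$ with the lowest price level of product $k$ in that band, and write $\nu_{ik\tau}$ for its weight in nest $i$. Thus, each $s\in\prod_kT_k$ is a price vector. Define
$$G_i(s)=\max\Big\{2^\tau\Big(\sum_{k\in S}\nu_{ik\tau}\Big)^{\gamma_i}:\ 2^\tau\ge\theta,\ S\in\mathcal C_i,\ s_k=\tau\ \ \forall k\in S\Big\},$$
together with $G(s)=\sum_iG_i(s)$ and $G^*=\max_sG(s)$. The next lemma reduces our problem to maximizing $G$.

**Lemma 1** *For every $s$, we have $\Pi(s)\ge\dfrac{1-\gamma}{8}\,\dfrac{G(s)}{G^*}\,Z^*$.*

*Proof.* Let $s_k^*$ be the band of the revenue of product $k$ under $\ell^*$. We claim that
$$F_i(\ell^*,Z^*)\le\frac{6}{1-\gamma}\,G_i(s^*).\tag{4}$$
Assume that the left side is positive, and take a maximizing assortment whose revenues all exceed $Z^*$. Its products lie in bands with $2^\tau\ge\theta$. Let $V$ be its total weight, $V_\tau$ be its weight in band $\tau$, and $g=G_i(s^*)$. Lowering a price does not lower a weight, so $2^\tau V_\tau^{\gamma_i}\le g$. Also,
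$$F_i(\ell^*,Z^*)\le2\sum_\tau2^\tau V_\tau V^{\gamma_i-1}.$$
Set $t_\tau=g/(2^\tau V^{\gamma_i})$. A term of the sum with $t_\tau\ge1$ is at most $gV_\tau/V$, so these terms add up to at most $g$. For a term with $t_\tau<1$, we use $V_\tau\le t_\tau^{1/\gamma_i}V$ to bound it by $g\,t_\tau^{1/\gamma_i-1}\le g\,t_\tau^{1-\gamma}$. As $t_\tau$ halves when $\tau$ increases by one, these terms add up to at most $g/(1-2^{\gamma-1})\le2g/(1-\gamma)$. This proves (4). Summing over the nests and using (2), we get $G^*\ge(1-\gamma)v_0Z^*/6$.

Now fix $s$, offer the assortments that attain $G_i(s)$, and let $A=\sum_iV_i^{\gamma_i}R_i$. We have $A\ge G(s)$. Every offered revenue is at least $\theta$, so $\sum_iV_i^{\gamma_i}\le A/\theta$. Therefore,
$$\Pi(s)\ge\frac{A}{v_0+A/\theta}\ge\frac{G(s)}{v_0+G(s)/\theta}\ge\frac{G(s)}{G^*}\Big(\frac{v_0}{G^*}+\frac1\theta\Big)^{-1}.$$
The result follows from $v_0/G^*\le6/((1-\gamma)Z^*)$ and $1/\theta\le2/Z^*$. $\square$

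## 3 Choosing the Bands

In this section, we approximate $G^*$. Let $L=8+\ln d$ and let $s^0$ maximize $G$. For each nest with $G_i(s^0)>0$, fix a band and an assortment that attain $G_i(s^0)$. Call the nest *concentrated* if one product carries more than a fraction $1/L$ of the weight of this assortment, and *diffuse* otherwise. Write $G^*=G^c+G^d$ for the contributions of the two types. This classification is used only in the analysis.

For the concentrated nests, we apply the greedy algorithm to (3) with $h_{ik}^\tau=2^\tau\nu_{ik\tau}^{\gamma_i}\mathbf 1(2^\tau\ge\theta)$. Under $s^0$, a single product gives each concentrated nest at least $L^{-\gamma}G_i(s^0)$. Since singletons are feasible, the greedy solution $s^1$ satisfies
$$G(s^1)\ge G^c/(2L^\gamma).\tag{5}$$

### 3.1 A Linear Program for the Diffuse Nests

An *option* for nest $i$ is a pair $(\tau,g)$, where $\tau\in\bigcup_kT_k$, $2^\tau\ge\theta$ and $g$ is an integer power of two. It stands for earning $g$ from band $\tau$, which requires the total weight $\bar V_{i\tau g}=(g/2^\tau)^{1/\gamma_i}$. Set $\nu_{ik\tau}=0$ for $\tau\notin T_k$. We only need the values of $g$ between half of the smallest positive $2^\tau\nu_{ik\tau}^{\gamma_i}$ and $2^\tau(\sum_k\nu_{ik\tau})^{\gamma_i}$, so there are polynomially many options.

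With $a_{i\tau gk}=\min\{1,\,L\,\nu_{ik\tau}/\bar V_{i\tau g}\}$, consider the linear program
$$\begin{aligned}
\max\quad&\sum_{i,\tau,g}g\,y_{i\tau g}\\
\text{s.t.}\quad&\sum_{\tau\in T_k}x_{k\tau}=1\quad\forall k,\qquad\sum_{\tau,g}y_{i\tau g}\le1\quad\forall i,\\
&z_{i\tau gk}\le x_{k\tau},\qquad z_{i\tau gk}\le y_{i\tau g}\qquad\forall i,\tau,g,k,\\
&\sum_ka_{i\tau gk}\,z_{i\tau gk}\ge L\,y_{i\tau g},\qquad\sum_kw_{ik}\,z_{i\tau gk}\le c_i\,y_{i\tau g}\qquad\forall i,\tau,g,
\end{aligned}\tag{6}$$
where all variables are nonnegative and $x_{k\tau}=0$ for $\tau\notin T_k$.

The optimal value of (6) is at least $G^d/2$. To see this, let $x$ be the indicator of $s^0$. Take a diffuse nest with band $\tau$, assortment $S$ and total weight $V$, and choose $g$ with $g\le G_i(s^0)<2g$. Set $y_{i\tau g}=1$ and $z_{i\tau gk}=1$ for $k\in S$. Since $\bar V_{i\tau g}\le V$ and $\nu_{ik\tau}\le V/L$ on $S$, we have $a_{i\tau gk}\ge L\nu_{ik\tau}/V$ on $S$. These coefficients thus add up to at least $L$. Setting all remaining variables to zero gives a feasible solution.

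### 3.2 Rounding the Linear Program

Let $(x,y,z)$ be optimal for (6). For each band, draw an independent uniform random variable $U_\tau$ on $(0,1)$, shared by all products. Set
$$q_{k\tau}=\min\{1,\,x_{k\tau}/U_\tau\},\qquad Q_k=\sum_\tau q_{k\tau}\ge1.$$
Given $U$, each product $k$ independently chooses band $\tau$ with probability $q_{k\tau}/Q_k$. We call the result $s^2$.

A small $U_\tau$ attracts many products to band $\tau$, which helps a nest that needs its products to agree. The independent choices keep that band from taking all of them, which helps the other nests. The cost is the normalizing factor $Q_k$. Since $\mathbb E[q_{k\tau}]=x_{k\tau}+x_{k\tau}\ln(1/x_{k\tau})$, the entropy bound gives
$$\mathbb E[Q_k]\le1+\ln d.\tag{7}$$

**Lemma 2** *For each nest $i$, we have $\mathbb E[G_i(s^2)]\ge\dfrac{1}{48L^\gamma}\sum_{\tau,g}g\,y_{i\tau g}$.*

*Proof.* We drop the index $i$ from $y$, $z$, $a$ and $\bar V$. Let $\bar y_\tau=\max_gy_{\tau g}$ and $g_\tau(u)=\max\{g:y_{\tau g}\ge2u\}$, where an empty maximum is zero. The values of $g$ are distinct powers of two, so $\sum_gg\,\mathbf 1(y_{\tau g}\ge2u)\le2g_\tau(u)$. Integrating,
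$$\int_0^{\bar y_\tau/2}g_\tau(u)\,du\ge\frac14\sum_gg\,y_{\tau g}.\tag{8}$$

Let $\mathcal A_\tau$ be the event that $U_{\tau'}>\bar y_{\tau'}/2$ for all $\tau'\ne\tau$. It is independent of $U_\tau$, and its probability is at least $1/2$ because $\sum_\tau\bar y_\tau\le1$. The events $\mathcal A_\tau\cap\{U_\tau\le\bar y_\tau/2\}$ are disjoint. By (8), it suffices to show that
$$\mathbb E[G_i(s^2)\mid\mathcal A_\tau,\ U_\tau=u]\ge g_\tau(u)/(6L^\gamma)\qquad\text{for }0<u\le\bar y_\tau/2.\tag{9}$$

Fix $\tau$ and $u$, let $g=g_\tau(u)$, and condition on $\mathcal A_\tau$ and $U_\tau=u$ from here on. The conditioning only makes each other $U_{\tau'}$ stochastically larger. As $q_{k\tau}\le1$, (7) gives $\mathbb E[Q_k]\le2+\ln d\le L$.

Write $a_k=a_{\tau gk}$. Take the numbers $z_{\tau gk}/y_{\tau g}$ and scale them down, if necessary, to obtain numbers $\xi_k$ with $\sum_ka_k\xi_k=L$. By (6), we have $\sum_kw_{ik}\xi_k\le c_i$ and $\xi_k\le\min\{1,x_{k\tau}/y_{\tau g}\}\le q_{k\tau}$. Given $U$, we can therefore discard at random some of the products that chose band $\tau$, so that the remaining set $S$ contains each product $k$ independently with probability
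$$\pi_k=\xi_k/\max\{Q_k,L\}.$$

Let $X=\sum_{k\in S}a_k$ and $\mu=\sum_ka_k\pi_k$. We always have $\mu\le1$, and Jensen's inequality gives $\mathbb E[\mu]\ge\sum_ka_k\xi_k/(\mathbb E[Q_k]+L)\ge1/2$. Since $a_k\in[0,1]$, we have $\min\{1,X\}\ge1-\prod_{k\in S}(1-a_k)$. Thus,
$$\mathbb E[\min\{1,X\}\mid U]\ge1-\prod_k(1-a_k\pi_k)\ge1-e^{-\mu}\ge(1-1/e)\,\mu.$$
The expected space used by $S$ is at most $c_i/L$, so $S$ is infeasible with probability at most $1/8$. It follows that
$$\mathbb E\big[\min\{1,X\}\,\mathbf 1(S\in\mathcal C_i)\big]\ge\frac{1-1/e}{2}-\frac18\ge\frac16.$$

Finally, the total weight of $S$ is at least $\bar V_{\tau g}X/L$ by the definition of $a_k$. When $S$ is feasible, we get $G_i(s^2)\ge g\,(X/L)^{\gamma_i}\ge g\,L^{-\gamma}\min\{1,X\}$, which proves (9). $\square$

Summing over the nests gives $\mathbb E[G(s^2)]\ge G^d/(96L^\gamma)$. Together with (5), we obtain $G^*\le98L^\gamma\,\mathbb E[\max\{G(s^1),G(s^2)\}]$. By Lemma 1,
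$$\mathbb E[\max\{\Pi(s^1),\Pi(s^2)\}]\ge\frac{(1-\gamma)Z^*}{784L^\gamma}.$$
Computing assortments for both price vectors and keeping the better solution yields the next theorem.

**Theorem 3** *Assume that costs are common and $\gamma<1$. There is a randomized polynomial time algorithm for problem (1) with a performance guarantee of $800\,(8+\ln d)^\gamma/(1-\gamma)$ under cardinality constraints, and twice this amount under space constraints, where $d\le b$.*

If the positive revenues of each product are within a factor $\Delta$ of each other, then $d\le2+\log_2\Delta$. So, for fixed $\gamma$, the guarantee is also $O((\log\log\Delta)^\gamma)$ as $\Delta$ grows.

## 4 Separating the Revenues within a Nest

In this section, we show that a nest with widely separated revenues can profit from only one of them at a time. Here and in both hardness proofs, all nests have the same rational parameter $\gamma\in(0,1)$ and the assortments are unconstrained.

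**Lemma 4** *Let $K\ge1$. Suppose that every positive revenue offered with positive weight in a nest has the form $K^{\gamma\sigma}$ with $\sigma\in\{1,\dots,n\}$. Let the total weight offered at revenue $K^{\gamma\sigma}$ be $\lambda_\sigma K^{-\sigma}$, where $\lambda_\sigma\le A$. Then,*
$$V^\gamma R\le\max_\sigma\lambda_\sigma^\gamma+n\big(K^{-\gamma/2}+AK^{-(1-\gamma)/2}\big).$$
*Offering only the products with revenue $K^{\gamma\sigma}$ gives $V^\gamma R=\lambda_\sigma^\gamma$.*

*Proof.* The last statement is immediate. For the first, assume $V>0$ and let $V_\sigma=\lambda_\sigma K^{-\sigma}$. We have $V^\gamma R\le\sum_\sigma\lambda_\sigma^\gamma(V_\sigma/V)^{1-\gamma}$. A term with $\lambda_\sigma<K^{-1/2}$ is at most $K^{-\gamma/2}$. If there are other terms, let $\sigma_0$ be the smallest of their indices. Its term is at most $\lambda_{\sigma_0}^\gamma$. For $\sigma>\sigma_0$, we have $V_\sigma/V\le V_\sigma/V_{\sigma_0}\le AK^{-1/2}$, so the term is at most $AK^{-(1-\gamma)/2}$. $\square$

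This lemma lets us encode the following *load problem*. Each nest $i$, product $k$ and level $l$ has a rational amount $a_{ik}^l\ge0$ and a class $\sigma_{ik}^l\in\{1,\dots,n\}$, with $\sum_{k,l}a_{ik}^l\le A$ for every $i$. We define
$$\lambda_i(\sigma,\ell)=\sum_ka_{ik}^{\ell_k}\,\mathbf 1(\sigma_{ik}^{\ell_k}=\sigma),\qquad\Phi^*=\max_\ell\ \frac1m\sum_{i\in M}\max_\sigma\lambda_i(\sigma,\ell)^\gamma,$$
and call $\lambda_i(\sigma,\ell)$ the load of class $\sigma$ in nest $i$.

**Lemma 5** *Fix $\gamma$, $b$, $n$, $A$ and $\eta>0$. In each of the following cases, we can transform a load problem in polynomial time into an instance of problem (1) and a number $\Lambda>0$ with $|\Lambda Z^*-\Phi^*|\le\eta$.*

*(a) We have $n=b$ and $\sigma_{ik}^l=l$. In this case, the instance has zero costs.*

*(b) Each pair $(i,k)$ has at most one level with $a_{ik}^l>0$. In this case, all products can be given any prescribed rational prices $0<\rho^1<\dots<\rho^b$.*

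*Proof.* Take a large integer $K\ge A$ such that $K^\gamma$ is an integer, and set $v_0=mK$.

In case (a), let $\rho_k^l=K^{\gamma l}$ and $\nu_{ik}^l=\sum_{l'\ge l}a_{ik}^{l'}K^{-l'}$. These weights are nonincreasing in $l$. Under $\ell$, the products at level $\sigma$ have the total weight $\lambda'K^{-\sigma}$ in nest $i$, where $\lambda'\le A$ and $0\le\lambda'-\lambda_i(\sigma,\ell)\le A/K$. Set $\delta=1$.

In case (b), choose a rational $\delta>0$ such that $\delta K^{\gamma n}$ is smaller than $\rho^1$ and than every gap between prices. If $a_{ik}^l>0$ and $\sigma=\sigma_{ik}^l$, set $\kappa_{ik}=\rho^l-\delta K^{\gamma\sigma}$. Give the pair $(i,k)$ the weight $a_{ik}^lK^{-\sigma}$ at the levels up to $l$, and zero weight above $l$. Its revenue is $\delta K^{\gamma\sigma}$ at level $l$ and negative below. Pairs without a positive amount get zero weights and costs.

In both cases, Lemma 4 shows that $\max_SV_i^\gamma R_i/\delta$ is at least $\max_\sigma\lambda_i(\sigma,\ell)^\gamma$ and exceeds it by at most
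$$(A/K)^\gamma+n\big(K^{-\gamma/2}+AK^{-(1-\gamma)/2}\big).$$
Also, $V_i\le A/K\le1$, so the denominator in (1) lies between $mK$ and $m(K+1)$. Since $\Phi^*\le A^\gamma$, the lemma holds with $\Lambda=K/\delta$ for a value of $K$ that depends only on the fixed parameters. $\square$

Two small examples illustrate case (a). First, take one product and $b$ nests, with $a_{i1}^l=\mathbf 1(l=i)$. Then $KZ^*\to1/b$ as $K$ grows, whereas using level $i$ in nest $i$ earns at least $1/(K+1)$. So, parity can cost a factor arbitrarily close to $b$.

Second, take $b=2$ and let the products be the vertices of a graph. For each edge and each level, create a nest in which both endpoints have amount one at that level and all other amounts are zero. The two nests of an edge contribute $2$ if the edge is cut and $2^\gamma$ otherwise. The hardness of maximum cut (Håstad 2001) thus rules out an approximation scheme, even with two prices.

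## 5 Hardness under Common Costs

In this section, we show that the dependence on $b$ in Theorem 3 is the best possible.

Let $C$ be a proper subgroup of $\mathbb G^T$, where $\mathbb G$ is a finite abelian group and $T$ is a finite set with $|T|\ge3$. The subgroup is *balanced pairwise independent* if any two coordinates of a uniform element of $C$ are uniform on $\mathbb G^2$. A *constraint system* is a list $E$ of constraints, possibly with repetitions. Constraint $e$ specifies a variable $x_{et}$ and a shift $\beta_{et}\in\mathbb G$ for each $t\in T$. For an assignment $f$ of elements of $\mathbb G$ to the variables, let $Y_e(f)=(f(x_{et})-\beta_{et})_{t\in T}$.

We use Theorem 1.1 of Chan (2016) in the form that its proof establishes. That proof bounds the bias of every nontrivial character of $\mathbb G^T$, which gives the conclusion in (ii).

**Theorem 6 (Chan 2016)** *For every fixed balanced pairwise independent subgroup $C$ and $\epsilon>0$, it is NP-hard to distinguish between the following cases.*

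*(i) Some assignment $f$ has $Y_e(f)\in C$ for at least a fraction $1-\epsilon$ of the constraints.*

*(ii) For every assignment $f$, the distribution of $Y_e(f)$ for a uniform $e\in E$ is within total variation distance $\epsilon$ of the uniform distribution on $\mathbb G^T$.*

### 5.1 The Construction

Let $J\ge7$, $q=2^J$ and $b=q^3$. Let $\mathbb G$ be the additive group of the field with $q$ elements, $T=\mathbb G^2$, and $C$ be the set of affine functions from $T$ to the field. Then $|C|=b$ and $C$ is balanced pairwise independent. We apply Theorem 6 with $\epsilon=q^{-4}/2$ and build a load problem of type (a).

We identify the price levels with the elements of $C$ in any order. There is a product $(e,\zeta)$ for each $e\in E$ and $\zeta\in C$. At level $\sigma$, this product *asserts* that $x_{et}$ has the value $(\sigma+\zeta)_t+\beta_{et}$, for each $t\in T$.

An *occurrence* of a variable $x$ is a pair $(e,t)$ with $x_{et}=x$, and $O_x$ is the set of these pairs. For $j=1,\dots,J$, fix a map $h_j:\mathbb G\to\{1,\dots,2^j\}$ whose fibers have equal size. For each $x$, each $j$ and each bijection $\varphi:\{1,\dots,b\}\to C$, we create $|O_x|$ identical nests $(x,j,\varphi)$. In such a nest, product $(e,\zeta)$ at level $\sigma$ has the amount
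$$\frac{1}{|O_x|}\,\Big|\Big\{t:\ (e,t)\in O_x,\ \ \varphi\big(h_j((\sigma+\zeta)_t+\beta_{et})\big)=\sigma\Big\}\Big|.$$
We can take $A=b^2$. Informally, the nest guesses $j$ bits of the value of $x$, and it reserves one price level for each possible guess.

For a price vector $\ell$ and a value $\alpha\in\mathbb G$, define
$$\mu_x(\sigma,\alpha)=\frac1{|O_x|}\,\Big|\Big\{(e,t,\zeta):\ (e,t)\in O_x,\ \ \ell_{(e,\zeta)}=\sigma,\ \ (\sigma+\zeta)_t+\beta_{et}=\alpha\Big\}\Big|.$$
The load of class $\sigma$ in nest $(x,j,\varphi)$ is then
$$\sum_{\alpha:\ \varphi(h_j(\alpha))=\sigma}\mu_x(\sigma,\alpha).\tag{10}$$
Below, $\mathbb E_x$ is the average over the variables with weights proportional to $|O_x|$.

### 5.2 The Two Cases

In case (i), set $\ell_{(e,\zeta)}=Y_e(f)-\zeta$ whenever $Y_e(f)\in C$, and price the other products arbitrarily. In nest $(x,j,\varphi)$, consider the class $\sigma=\varphi(h_j(f(x)))$. For each occurrence of $x$ in a constraint with $Y_e(f)\in C$, the product $(e,Y_e(f)-\sigma)$ is at level $\sigma$ and asserts $f(x)$. So, the load is at least the fraction of such occurrences in $O_x$. Since $u^\gamma\ge u$ on $[0,1]$, we get $\Phi^*\ge1-\epsilon$.

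In case (ii), the assertions carry little information, and a nest can only look for the most popular of its $2^j$ levels. The next lemma shows that no pattern of popularity suits many values of $j$ at once.

**Lemma 7** *In case (ii), we have $\Phi^*\le6/((1-\gamma)J^\gamma)$.*

*Proof.* Fix $\ell$ and let $p_x(\sigma)=(q/b)\max_\alpha\mu_x(\sigma,\alpha)$. We first show that
$$\mathbb E_x\sum_{\sigma\in C}p_x(\sigma)\le3.\tag{11}$$

Call a vector in $\mathbb G^T$ *typical* if it agrees with every element of $C$ on at most a fraction $2/q$ of the $q^2$ coordinates. By the Chernoff and union bounds, a uniform vector fails to be typical with probability at most $q^3e^{-q/3}$. This is at most $q^{-4}/2$ for $q\ge128$. Hence, for any assignment $f$, the vector $Y_e(f)$ is typical for all but a fraction $q^{-4}$ of the constraints.

For each $\sigma$, define an assignment by letting $f_\sigma(x)$ maximize $\mu_x(\sigma,\cdot)$. Writing $\mathrm{agr}$ for the fraction of coordinates on which two vectors agree, we have
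$$\begin{aligned}\mathbb E_x\max_\alpha\mu_x(\sigma,\alpha)&=\frac1{|E|}\sum_{(e,\zeta):\ \ell_{(e,\zeta)}=\sigma}\mathrm{agr}\big(\sigma+\zeta,\,Y_e(f_\sigma)\big)\\&\le\frac2q\,\frac{|\{(e,\zeta):\ell_{(e,\zeta)}=\sigma\}|}{|E|}+\frac b{q^4}.\end{aligned}$$
There are $b|E|$ products, so the sum over $\sigma$ is at most $2b/q+b^2/q^4=3b/q$. This proves (11).

Now fix $x$, and sort the numbers $p_x(\sigma)$ as $p_1\ge\dots\ge p_b$. Let $N_j=b/2^j$. By (10), only the classes $\varphi(1),\dots,\varphi(2^j)$ can have positive load in nest $(x,j,\varphi)$. Each fiber of $h_j$ has $q/2^j$ elements, so the load of such a class $\sigma$ is at most $N_j\,p_x(\sigma)$.

For a uniform $\varphi$, a given class is among these $2^j$ classes with probability $1/N_j$. So, the best rank among them equals any given $r$ with probability at most $1/N_j$. Subject to this bound, the expectation of $p_r^\gamma$ is largest when the rank is uniform on $\{1,\dots,N_j\}$. Thus, the contribution of nest $(x,j,\varphi)$, averaged over $\varphi$, is at most $N_j^{\gamma-1}\sum_{r\le N_j}p_r^\gamma$.

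The numbers $N_j$ are distinct powers of two, so $\sum_{j:N_j\ge r}N_j^{\gamma-1}\le2r^{\gamma-1}/(1-\gamma)$. Summing over $j$ and using Hölder's inequality, we obtain
$$\sum_{j=1}^JN_j^{\gamma-1}\sum_{r\le N_j}p_r^\gamma\le\frac2{1-\gamma}\sum_{r=1}^bp_r^\gamma\,r^{\gamma-1}\le\frac2{1-\gamma}\Big(\sum_{r=1}^bp_r\Big)^\gamma\Big(\sum_{r=1}^b\frac1r\Big)^{1-\gamma}.$$
The harmonic sum is at most $1+3J\ln2\le3J$. We divide by $J$ and average over $x$, using Jensen's inequality and (11). The objective value of $\ell$ is then at most
$$\frac{2\cdot3^\gamma(3J)^{1-\gamma}}{(1-\gamma)J}=\frac{6}{(1-\gamma)J^\gamma}.\qquad\square$$

Applying Lemma 5(a) with a small $\eta$, the optimal revenues in the two cases differ by a factor larger than $(1-\gamma)J^\gamma/7$. For a general $b\ge2^{21}$, we take $J=\lfloor(\log_2b)/3\rfloor\ge(\log_2b)/4$ and add levels with zero amounts, which do not change $\Phi^*$. We have proved the following theorem.

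**Theorem 8** *Fix a rational $\gamma\in(0,1)$ and an integer $b$ large enough that $(1-\gamma)(\log_2b)^\gamma/28>1$. It is NP-hard to obtain a performance guarantee of $(1-\gamma)(\log_2b)^\gamma/28$ for problem (1), even with zero costs, no constraints on the assortments and $\gamma_i=\gamma$ for all $i$.*

## 6 Costs that Depend on the Nest

In this section, costs are arbitrary. A price no longer places a product in the same band in every nest, so the rounding of Section 3 does not apply.

### 6.1 Performance Guarantee

Let $\ell^1$ be the greedy solution to (3) with $h_{ik}^l=(\nu_{ik}^l)^{\gamma_i}(r_{ik}^l-\theta)^+$. Let $\ell^2$ give each product an independent uniform level.

Fix a nest $i$, and take an assortment $S$ attaining $F_i(\ell^*,Z^*)$ whose products have positive weights and revenues above $Z^*$. Write $\nu_k$ and $r_k$ for their weights and revenues under $\ell^*$. Let $V=\sum_{k\in S}\nu_k$ and $H_i=\max_{k\in S}\nu_k^{\gamma_i}(r_k-Z^*)$, with $H_i=0$ if $S$ is empty. We have
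$$F_i(\ell^*,Z^*)=\sum_{k\in S}\nu_k(r_k-Z^*)\,V^{\gamma_i-1}.\tag{12}$$
A term with $\nu_k>V/b$ is at most $H_i(\nu_k/V)^{1-\gamma_i}\le b^\gamma H_i\,\nu_k/V$. So, these terms add up to at most $b^\gamma H_i$.

For the other terms, suppose that under $\ell^2$ we offer the products of $S$ with $\ell^2_k=\ell^*_k$. A product with $\nu_k\le V/b$ is offered with probability $1/b$. Given this event, the expected total weight offered is at most $2V/b$. The function $u^{\gamma_i-1}$ is convex and nonincreasing, so
$$\mathbb E[F_i(\ell^2,Z^*)]\ge\sum_{k\in S:\ \nu_k\le V/b}\frac1b\,\nu_k(r_k-Z^*)\Big(\frac{2V}b\Big)^{\gamma_i-1}.$$
Thus, the remaining terms of (12) add up to at most $2b^\gamma\,\mathbb E[F_i(\ell^2,Z^*)]$. With $H=\sum_iH_i$, summing over the nests gives
$$v_0Z^*\le b^\gamma H+2b^\gamma\,\mathbb E[F(\ell^2,Z^*)].$$

By (2), we have $\Pi(\ell^2)\ge F(\ell^2,Z^*)/v_0$. The greedy guarantee gives $F(\ell^1,\theta)\ge H/2$. Also, $H\le F(\ell^*,Z^*)=v_0Z^*<2v_0\theta$, so (2) yields $\Pi(\ell^1)\ge H/(2v_0)$. Therefore, $Z^*\le2b^\gamma(\Pi(\ell^1)+\mathbb E[\Pi(\ell^2)])$, and keeping the better solution gives the next result.

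**Theorem 9** *For arbitrary costs and $\gamma\le1$, there is a randomized polynomial time algorithm for problem (1) with a performance guarantee of $4b^\gamma$ under cardinality constraints and $8b^\gamma$ under space constraints.*

### 6.2 Hardness

A label cover instance consists of a simple bipartite graph on $\mathcal X\cup\mathcal Y$, in which all vertices of $\mathcal X$ have the same degree $D$, and a map $\pi_{xy}:\{1,\dots,n\}\to\{1,\dots,n'\}$ for each edge. A labeling $f$ satisfies an edge if $\pi_{xy}(f(x))=f(y)$. For every $\eta>0$, there are constants $n$ and $n'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\eta^3$ can be (Raz 1998; see also Feige 1998).

We build a load problem of type (b) with $n$ classes. Let $N=\lceil n^2/\eta^2\rceil$. There is a product $(y,\chi,c)$ for each $y\in\mathcal Y$, each function $\chi:\{1,\dots,n'\}\to B$ and each copy $c\in\{1,\dots,N\}$. There is a nest $(x,\omega)$ for each $x\in\mathcal X$ and each function $\omega:\{1,\dots,N\}\to\{1,\dots,n\}$.

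If $x$ and $y$ are adjacent, then product $(y,\chi,c)$ has one positive amount in nest $(x,\omega)$. It equals $n/(NDb^{n'})$, occurs at level $\chi(\pi_{xy}(\omega(c)))$ and has class $\omega(c)$. All other amounts are zero, so we can take $A=n$.

Fix $\ell$. Let $\alpha_c(x,\sigma)$ be the probability that $\ell_{(y,\chi,c)}=\chi(\pi_{xy}(\sigma))$, for a uniform neighbor $y$ of $x$ and a uniform $\chi$. The load of class $\sigma$ in nest $(x,\omega)$ is
$$\frac nN\sum_{c:\ \omega(c)=\sigma}\alpha_c(x,\sigma).$$
For a uniform $\omega$, it has mean $\frac1N\sum_c\alpha_c(x,\sigma)$ and variance at most $n/N$. So, the expected largest deviation of the $n$ loads from their means is at most $\sqrt{n^2/N}\le\eta$.

If $f$ satisfies all edges, set $\ell_{(y,\chi,c)}=\chi(f(y))$. Then $\alpha_c(x,f(x))=1$ for all $c$. Since $u^\gamma\ge\min\{1,u\}$, we get $\Phi^*\ge1-\eta$.

Suppose instead that no labeling satisfies more than a fraction $\eta^3$ of the edges. Fix $\ell$ and $c$, and let
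$$\psi_y(\beta)=\Pr_\chi\big[\ell_{(y,\chi,c)}=\chi(\beta)\big]-1/b,\qquad\beta\in\{1,\dots,n'\}.$$
Let $e_l$ be the unit vectors of $\mathbb R^b$. As functions of a uniform $\chi$, the vectors $e_{\chi(\beta)}-\mathbf 1/b$ for different $\beta$ are orthogonal and have norm at most one. Their inner products with the unit norm function $e_{\ell_{(y,\chi,c)}}$ are the numbers $\psi_y(\beta)$. Bessel's inequality gives $\sum_\beta\psi_y(\beta)^2\le1$, so the list $\{\beta:\psi_y(\beta)>\eta\}$ has at most $\eta^{-2}$ elements.

Label each $x$ with a maximizer of $\alpha_c(x,\cdot)$. At most a fraction $\eta$ of the edges map this label into the list of $y$. Otherwise, labeling each $y$ at random from its list would satisfy more than a fraction $\eta^3$ of the edges in expectation. Hence, the average of $\max_\sigma\alpha_c(x,\sigma)$ over $x$ is at most $1/b+2\eta$.

This bound holds for every $c$, so the largest load of a nest is at most $1/b+3\eta$ on average. By Jensen's inequality, $\Phi^*\le(1/b+3\eta)^\gamma$. Taking $\eta$ small and applying Lemma 5(b), we obtain the last theorem.

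**Theorem 10** *Fix a rational $\gamma\in(0,1)$, any $b\ge2$ distinct positive rational prices and any $\alpha\in[1,b^\gamma)$. If costs may depend on the nest, then it is NP-hard to obtain a performance guarantee of $\alpha$ for problem (1), even when all products have the given prices, the assortments are unconstrained and $\gamma_i=\gamma$ for all $i$.*

## 7 Conclusions

Price parity turns a problem that a linear program solves exactly into one with no constant performance guarantee, unless NP = RP. For fixed rational $\gamma\in(0,1)$, the best guarantee has order $(\log b)^\gamma$ under common costs and order $b^\gamma$ under costs that depend on the nest. Cardinality and space constraints within the nests change neither order.

These are worst case results. We have not optimized the constants in Theorems 3 and 8, and the hard instances have revenues spread over many orders of magnitude. The two theorems also leave a gap of order $(1-\gamma)^{-2}$, so they do not settle the case of common costs when $\gamma$ approaches one as $b$ grows. Under costs that depend on the nest, it remains open whether the guarantee of $4b^\gamma$ can be lowered to $b^\gamma$.
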